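# The Complete-Data Worth of Ultrahigh Dimensional Samples With Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many independent complete observations can be produced, with vanishing error in total variation, from $n$ observations whose responses are missing at random. Any complete-data method can be applied to such a sample, with the same error probabilities up to $o(1)$. The conditional distribution of the response is unrestricted. The unknown propensity score is at least $\pi_0>0$ and is an $\alpha$-Hölder function of a fixed number $d$ of the $p$ covariates. The $d$-dimensional covariate densities are unknown, and are bounded away from zero and infinity on the unit cube.

When the $d$ covariates are known, the answer is $\{\pi_0+o(1)\}n$ if $d<2\alpha$, exactly as for a known propensity score, and $n^{2\alpha/d+o(1)}$ otherwise. When they are unknown, $p\ge n^2$ and $\log p=o(n)$, put $\rho_n^2=\log p/n+(\log p/n^2)^{2\alpha/(4\alpha+d)}$. The answer then has exact order $\rho_n^{-2}$ if $d<4\alpha$, and is $\min(\rho_n^{-2},n^{2\alpha/d})$ up to a factor $n^{o(1)}$ otherwise. For $d<2\alpha$, the size $\{\pi_0-o(1)\}n$ is restored when the true covariate set is separated from all others by more than order $\rho_n$. As an application, distance correlation screening of a continuous response obtains a distribution-free threshold with asymptotic familywise error control.

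*Key words and phrases:* Distance correlation, feature screening, Le Cam deficiency, matching, missing at random, ultrahigh dimensional data.

## 1. Introduction

When the number of predictors $p$ far exceeds the sample size $n$, an analysis usually begins by screening out most of them. A large theory for this step has followed Fan and Lv (2008), and much of it needs no regression model. Examples include the ranking method of Zhu et al. (2011), distance correlation screening (Li, Zhong and Zhu, 2012; Zhong et al., 2016), the mean-variance filter (Cui, Li and Zhong, 2015), and screening with false discovery control (Liu et al., 2022). This theory assumes a complete, independent and identically distributed (i.i.d.) sample.

For responses missing at random (MAR), the theory has been rebuilt one statistic or one property at a time. Lai et al. (2017) used inverse probability weights. Wang and Li (2018) asked how complete-data screening methods could be carried over in general, and transferred the sure screening property by redefining the response. Xia and Tang (2023) first screened the covariates that drive the missing indicator, and then used them to impute a rank-based distance correlation. They pointed to the dimension of the propensity score as an obstacle, and left open the asymptotic distribution of their statistic.

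Behind these papers lies a more basic question: *can the incomplete sample be converted into a complete i.i.d. sample, and of what size?* Such a conversion transfers all complete-data results at once, including null distributions and error control, however large $p$ is.

With known selection probabilities, conversion by subsampling is classical. See inverse sampling in surveys (Hinkins, Oh and Scheuren, 1997) and rejection sampling (Zadrozny, 2004; Block and Polyanskiy, 2023). Rejection sampling retains a fraction $\inf\pi$ of the subjects, where $\pi$ is the propensity score. Plugging in an estimate of $\pi$ is costly, because its error accumulates over the output. For an $\alpha$-smooth function of $d$ covariates, the direct bound permits only $o(n^{2\alpha/(2\alpha+d)})$ observations. Hot-deck matching (Andridge and Little, 2010) avoids estimating $\pi$, but inexact matches leave a bias (Abadie and Imbens, 2006; Guo and Rothenhäusler, 2023). Related simulation problems are studied by Canonne, Gouleakis and Rubinfeld (2018) and Axelrod et al. (2022). To our knowledge, the attainable size has not been determined for an unknown nonparametric propensity score.

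This paper determines it under positivity, Hölder smoothness and two-sided bounds on the covariate densities, with no condition on the response. There are three findings.

First, if the $d$ covariates are known and $d<2\alpha$, then ignorance of the propensity score costs nothing, even in the leading constant. Every fraction below $\inf\pi$ is attainable, and no larger fraction is.

Second, if $d\ge2\alpha$, the attainable size is $n^{2\alpha/d+o(1)}$. This gives the exact exponent of the curse of dimensionality.

Third, in ultrahigh dimensions the size depends sharply on whether the covariates behind the missing indicator can be found. For $d<2\alpha$, it jumps from order $\rho_n^{-2}$ to a linear size as their signal passes order $\rho_n$. Thus the first step of Xia and Tang (2023) can be worth a polynomial factor in sample size.

Several ingredients have precedents. The threshold $d=2\alpha$ is familiar from the estimation of a single mean (Robins et al., 2008, 2009), whereas here the law of a whole sample is reproduced. Our thinning step is an approximate Bernoulli factory (Keane and O'Brien, 1994), and our selection criterion uses double cross-fitting (Newey and Robins, 2018). The impossibility proofs use random response tables in the spirit of Robins and Ritov (1997), and the second moment method of Ingster and Suslina (2003). They also use rough covariate densities, which are known to slow the estimation of related functionals (Aronow and Lopatto, 2026; Hou and Li, 2026).

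Section 2 describes the procedure, and Section 3 gives its properties and the matching limits. Section 4 applies it to distance correlation screening. Section 5 concludes. All proofs are in the Appendix.

## 2. Extraction approach

### 2.1. Extraction for a given set of covariates

Let $W=(X,Y)$ have law $P$, where $X\in[0,1]^p$ and $Y\in\mathbb R$. Let $\delta$ indicate that $Y$ is observed, and put $\pi(W)=\Pr(\delta=1\mid W)$. We observe $n$ independent copies of $(X,\delta,\delta Y)$. Subjects with $\delta=1$ are called respondents. For a class $\mathcal Q$ of laws of $(W,\delta)$, define

$$
\Delta_{n,m}(\mathcal Q)=\inf_T\sup_{\mathcal Q}\big\|\mathcal L\{T(\text{data})\}-P^m\big\|_{\rm TV}, \tag{2.1}
$$

where $T$ ranges over randomized maps that return $m$ complete records. This is the deficiency of Le Cam (1964). It is nondecreasing in $m$.

Fix an integer $d\ge1$ and a polynomial degree $r\ge0$. A *grid of size $K$* is the partition of $[0,1]^d$ into $K$ congruent cubes, where $K$ is a power of $2^d$. Let $\mathcal G_K$ consist of the functions that are polynomials of degree at most $r$ on each cube. Let $\ell$ be the smallest power of two with $\ell\ge\log^2n$. Put $\eta=\ell^{-4}$, and let $K_n$ be the largest grid size not exceeding $n/\ell^{5d+3}$.

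Let $B$ be a set of $d$ covariate indices, and write $Z=X_B$. Given a batch of subjects with $Z$ in a cube $U$, their *local fit* is the least squares polynomial of degree at most $r$ for $\delta$ on $Z$. It is replaced by zero if it is not unique, or if its supremum norm on $U$ exceeds a constant $M$, specified in (A.1).

The procedure uses a pilot sample of $\lfloor n/\ell\rfloor$ subjects and a disjoint main sample of $n_2\ge n/2$ subjects.

**Step 1.** Call the cubes of the grid of size $K_n$ *blocks*. Divide each block into $\ell^{5d}$ congruent *cells*, and let $z_V$ be the center of cell $V$.

**Step 2.** Consider each respondent in the main sample, with $Z=z$ in cell $V$ and block $U$. With probability $1-2\eta$, keep it. Otherwise, test it as follows. Take the next $\ell^2$ unused pilot subjects in $U$, split them into $\ell$ batches of size $\ell$, and compute their local fits $\hat g_0,\ldots,\hat g_{\ell-1}$. Put

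$$
R=\{\hat g_0(z_V)-\hat g_0(z)\}\sum_{j=0}^{\ell-1}\prod_{s=1}^j\{1-\hat g_s(z)\}. \tag{2.2}
$$

Keep the tested respondent with probability $1/2+(1-\eta)R/(2\eta)$, truncated to $[0,1]$.

**Step 3.** For $t=1,\ldots,m$, find the cell of the $t$th main subject, whether or not that subject responded. Output the entire record $(X,Y)$ of the first unused kept respondent in that cell.

If the pilot subjects or the kept respondents run out, the output is arbitrary.

**Remark 1.** Step 3 gives every cell exactly its correct probability, whatever the level of $\pi$ there. What remains is the variation of $\pi$ within cells, which Step 2 removes because $1+R$ is nearly unbiased for $\pi(z_V)/\pi(z)$. Each test uses fresh data, so only the bias of the local fit matters, and not its variance. Cells are much smaller than blocks, so $R$ is small and tests can be rare. Hence the pilot sample and the discarded respondents are both negligible fractions of the data.

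### 2.2. The selection of covariates

When $B$ is not given, we choose it from a list $\mathcal B$ of $d$-sets, using $n_1$ further subjects, where $n/\ell\le n_1\le n/4$. Put $\nu=\lfloor n_1/5\rfloor$, and draw independent Poisson variables $N_1,N_2$ with mean $\nu$. If either exceeds $2\nu$, return any member of $\mathcal B$. Otherwise, form three disjoint groups of sizes $N_1$, $N_2$ and $\nu$.

Fix a grid size $K\le K_n$. For each $B\in\mathcal B$, let $\hat g_{B1},\hat g_{B2}\in\mathcal G_K$ be assembled from the local fits of the first and second groups. Define

$$
S_B=\frac1\nu\sum_{i\in\text{third group}}\{\delta_i-\hat g_{B1}(X_{iB})\}\{\delta_i-\hat g_{B2}(X_{iB})\},\qquad \hat B=\arg\min_{B\in\mathcal B}S_B. \tag{2.3}
$$

Using two independent fits removes the variance term of order $K/n_1$ present in ordinary cross-validation. Steps 1–3 are then run with $\hat B$.

**Remark 2.** The list of all $d$-sets has order $p^d$ members. It can be shortened by applying the mean-variance filter to $\delta$ on a separate subsample, as in Xia and Tang (2023). The guarantees below remain valid whenever the shortened list contains the true set with probability tending to one.

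## 3. Theoretical properties

Fix $d\ge1$, $\alpha>0$, $H>0$, $0<\pi_0<1$ and $0<\underline f<1<\bar f$, and take $r=\lceil\alpha\rceil-1$. We use the following conditions.

**(C1)** $\pi(W)\ge\pi_0$ almost surely.

**(C2)** For every $d$-set $B$, the vector $X_B$ has a density between $\underline f$ and $\bar f$ on $[0,1]^d$.

**(C3)** $\pi(W)=\pi^\circ(X_A)$ for some $d$-set $A$. The partial derivatives of $\pi^\circ$ of order $r$ are Hölder continuous with exponent $\alpha-r$ and constant $H$.

Condition (C1) is the usual positivity condition. Condition (C2) requires no smoothness of the densities. Condition (C3) implies MAR, and the twice differentiable propensity score of Xia and Tang (2023) corresponds to $\alpha=2$. Nothing is assumed about $Y$ given $X$. Throughout, $c$ and $C$ denote positive constants that depend only on the fixed quantities above.

Define the approximation error

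$$
e_K^2(B)=\min_{g\in\mathcal G_K}E\{\pi(W)-g(X_B)\}^2 .
$$

It is nonincreasing in $K$. Write $\underline\pi$ for the essential infimum of $\pi(W)$.

**Theorem 1.** *Suppose that (C1) and (C2) hold and $n\ge C$.*

*(i) For any $d$-set $B$ and any $m\le(1-1/\ell)\underline\pi n_2$, the output of Steps 1–3 satisfies*

$$
\|\mathcal L(\text{output})-P^m\|_{\rm TV}\le C\sqrt m\,e_{K_n}(B)+n^{-1}. \tag{3.1}
$$

*(ii) Let $L=\log(n|\mathcal B|)$. With probability at least $1-C/n$,*

$$
e_K^2(\hat B)\le C\Big\{\min_{B\in\mathcal B}e_K^2(B)+\frac{\sqrt{KL}+L}{n_1}\Big\}. \tag{3.2}
$$

The bound (3.1) contains neither $p$ nor an estimation variance. Theorem 1 does not assume MAR, so it also bounds the effect of omitted covariates and of nonignorable missingness.

Let $\mathcal P_A$ be the class of laws satisfying (C1)–(C3) with a given set $A$. Limits are taken as $n\to\infty$.

**Theorem 2.** *Let $p\ge d$ be arbitrary.*

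*(i) Suppose $d<2\alpha$ and $m/n\to\kappa$. Then*

$$
\Delta_{n,m}(\mathcal P_A)\to\begin{cases}0,&\kappa<\pi_0,\\ 1,&\kappa>\pi_0.\end{cases}
$$

*(ii) Suppose $d\ge2\alpha$. There is a constant $C$ such that*

$$
\Delta_{n,m}(\mathcal P_A)\to\begin{cases}0,&m\le n^{2\alpha/d}/\log^Cn,\\ 1,&m\ge n^{2\alpha/d}\exp(C\sqrt{\log n}).\end{cases}
$$

The proof shows that part (i) is sharp for each fixed propensity score. The procedure attains every $\kappa<\min\pi^\circ$. No procedure valid for all response distributions attains any $\kappa>\min\pi^\circ$, even if it is given $\pi^\circ$ and the law of $X$.

For unknown $A$, put $\mathcal P=\bigcup_A\mathcal P_A$. Let $\mathcal P(\tau)$ be the subclass in which

$$
E\{\pi(W)-E(\pi(W)\mid X_B)\}^2\ge\tau^2\quad\text{for every $d$-set }B\ne A .
$$

Thus $\tau$ is a minimum signal for the covariates behind the missing indicator. Define

$$
\rho_n^2=\frac{\log p}{n}+\Big(\frac{\log p}{n^2}\Big)^{2\alpha/(4\alpha+d)}.
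$$

**Theorem 3.** *Suppose that $p\ge n^2$ and $\log p=o(n)$.*

*(i) Let $d<4\alpha$. Then $\Delta_{n,m}(\mathcal P)\to0$ if $m\rho_n^2\to0$, and $\Delta_{n,m}(\mathcal P)\to1$ if $m\rho_n^2\to\infty$.*

*(ii) Let $d\ge4\alpha$ and $m_n^*=\min(\rho_n^{-2},n^{2\alpha/d})$. For some constant $C$, $\Delta_{n,m}(\mathcal P)\to0$ if $m\le m_n^*/\log^Cn$, and $\Delta_{n,m}(\mathcal P)\to1$ if $m\ge m_n^*\exp(C\sqrt{\log n})$.*

*(iii) Let $d<2\alpha$. If $\tau/\rho_n\to\infty$ and $m/n\to\kappa<\pi_0$, then $\Delta_{n,m}\{\mathcal P(\tau)\}\to0$. If $\tau\le c\rho_n$ for a sufficiently small constant $c$, and $m\rho_n^2\to\infty$, then $\Delta_{n,m}\{\mathcal P(\tau)\}\to1$.*

For example, take $\alpha=2$ and let $p\ge n^2$ grow polynomially. Table 1 gives the attainable sizes. Not knowing $A$ costs a power of $n$ when $d<8$, and only a subpolynomial factor when $d\ge8$.

**Table 1.** Attainable size for $\alpha=2$ and polynomial $p\ge n^2$.

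| | $d\le3$ | $4\le d\le7$ | $d\ge8$ |
|---|---|---|---|
| $A$ known | $\{\pi_0+o(1)\}n$ | $n^{4/d+o(1)}$ | $n^{4/d+o(1)}$ |
| $A$ unknown, no minimum signal | $n^{8/(8+d)+o(1)}$ | $n^{8/(8+d)+o(1)}$ | $n^{4/d+o(1)}$ |

In every impossibility proof, $Y$ depends only on $X_A$. Assuming that the response has few active predictors therefore does not improve these limits.

## 4. Application to distance correlation screening

Let $F_k$ and $F$ be the distribution functions of $X_k$ and $Y$. The utility of Xia and Tang (2023) is $\omega_k=\operatorname{dcorr}^2\{F_k(X_k),F(Y)\}$. Let $\hat\omega_k$ be the squared sample distance correlation between the normalized ranks of $X_k$ and $Y$ in the extracted sample.

Let $\Pi_m$ be the law of this statistic when the ranks are paired by a uniform random permutation. For fixed $q\in(0,1)$, let $t_m$ be the $1-q/p$ quantile of $\Pi_m$, and put $\widehat{\mathcal M}=\{k:\hat\omega_k>t_m\}$.

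**Corollary 1.** *Suppose that $F$ and all $F_k$ are continuous, $p\to\infty$ and $\log p=o(m)$. Suppose that the extracted sample is within $o(1)$ of $P^m$ in total variation, as in Theorems 2 and 3.*

*(i) The joint law of $(\hat\omega_1,\ldots,\hat\omega_p)$ is within $o(1)$ of its law for $m$ complete observations. If $X_k$ and $Y$ are independent, then $m\hat\omega_k$ converges in law to $90\iint\mathbb B^2$, where $\mathbb B$ is the centered Gaussian process on $[0,1]^2$ with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$.*

*(ii) With probability tending to one, $\widehat{\mathcal M}$ contains every $k$ with $\omega_k\ge C\log p/m$. With probability at least $1-q-o(1)$, it contains no $k$ for which $X_k$ and $Y$ are independent.*

This provides a null distribution and a threshold for the utility of Xia and Tang (2023), using extraction in place of imputation. When $m$ is of order $n$, it permits signals $\omega_k\ge n^{-v}$ for any $v<1$, provided $\log p=o(n^{1-v})$. Their sure screening theorem, under different conditions, requires $v<1/3$.

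## 5. Conclusions

Under (C1)–(C3), a sample with missing responses can be converted into an essentially i.i.d. complete sample. We have found the attainable size, with a sharp constant when $d<2\alpha$ and the relevant covariates are known. We have also found the signal level that separates linear from sublinear size when those covariates must be selected.

The results have limitations. The dimension $d$ is fixed, and subpolynomial gaps remain in Theorems 2(ii) and 3(ii). The logarithmic factors were chosen for the proofs and are too conservative for small samples, and we report no numerical study. Finally, the impossibility results concern reproduction of the whole sample. A method designed for one parameter, or one that exploits a smooth response model, may use the data more efficiently.

## Appendix: Proofs

We take $n$ sufficiently large throughout. Note that $e^{-c\ell}$ is smaller than any power of $1/n$. The concentration, symmetrization and maximal inequalities used below can be found in Boucheron, Lugosi and Massart (2013).

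### A.1. The local fit

Fix $B$, write $Z=X_B$, and let $U$ be a cube of any grid. After $U$ is rescaled to the unit cube, the conditional density of $Z$ is at least $\underline f/\bar f$. By equivalence of norms, we can choose $M$ so that

$$
\|g\|_\infty:=\sup_U|g|\le(M-1)\big[E\{g^2(Z)\mid Z\in U\}\big]^{1/2} \tag{A.1}
$$

for all polynomials $g$ of degree at most $r$. On the rescaled cube, such a polynomial has Lipschitz constant at most $C\|g\|_\infty$.

Let $g_U$ be the least squares projection of $\pi(W)$ onto these polynomials, given $Z\in U$, and let $e_U^2$ be its conditional mean squared error. Then $\|g_U\|_\infty\le M-1$ and $\sum_UP(U)e_U^2=e_K^2(B)$, where $P(U)=\Pr(Z\in U)$.

**Lemma 1.** *Let $\hat g$ be the local fit from $N$ independent subjects drawn conditionally on $Z\in U$. For all $t>0$,*

$$
\Pr(\|\hat g-g_U\|_\infty>t)\le Ce^{-cNt^2},\qquad \|E\hat g-g_U\|_\infty\le C(e_U+e^{-cN}).
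$$

**Proof.** The case $N=0$ is trivial. Let $\phi$ be an orthonormal polynomial basis for the conditional law. It is bounded by (A.1). Put

$$
\hat G=\frac1N\sum_i\phi(Z_i)\phi(Z_i)^\top,\qquad \hat v=\frac1N\sum_i\phi(Z_i)\{\delta_i-g_U(Z_i)\}.
$$

Then $E\hat G=I$ and $E\hat v=0$. By Hoeffding's inequality, the event $\mathcal D=\{\|\hat G-I\|\le1/2\}$ fails with probability at most $Ce^{-cN}$, and $\Pr(|\hat v|>t)\le Ce^{-cNt^2}$.

On $\mathcal D$, the least squares polynomial is $g_U+\phi^\top\hat G^{-1}\hat v$. It is not replaced by zero when it lies within distance one of $g_U$. This proves the first bound for $t\le1$. It extends to all $t$ because $\|\hat g-g_U\|_\infty\le2M$.

The bounded random polynomials $\hat g-g_U$ and $1_{\mathcal D}\phi^\top\hat G^{-1}\hat v$ agree except with probability $Ce^{-cN}$. Given the $W_i$, the mean of $\hat v$ is $N^{-1}\sum_i\phi(Z_i)\{\pi(W_i)-g_U(Z_i)\}$, whose expected norm is at most $Ce_U$. This proves the second bound. ∎

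### A.2. Proof of Theorem 1(i)

*An ideal version.* Extend the pilot sample to an infinite sequence. The pilot subjects in each block then form an i.i.d. sequence independent of the main sample, and different tests use disjoint segments of it. Let $\delta_i^*$ indicate that main subject $i$ responds and is kept. The pairs $(W_i,\delta_i^*)$ are i.i.d., and

$$
\Pr(\delta^*=1\mid W)=\pi(W)a(Z)
$$

for a deterministic function $a$ with $1-2\eta\le a\le1$.

Let $Q_V$ be the law of $W$ given $Z\in V$ and $\delta^*=1$. If cell $V$ runs out of kept respondents, let the ideal version continue with independent draws from $Q_V$.

Condition on the cells of all main subjects and on all $\delta_i^*$. This fixes which subjects are output, and leaves their records independent with the corresponding laws $Q_V$. The cells of the first $m$ subjects are i.i.d. Hence the ideal output has law exactly $Q^m$, where $Q=\sum_VP(V)Q_V$.

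On cell $V$ we have $dQ/dP=\pi a/E(\pi a\mid V)$, and the denominator is at least $\pi_0/2$. For any constants $t_V$, it follows that

$$
\chi^2(Q,P)\le\frac4{\pi_0^2}\sum_VP(V)E\{(\pi a-t_V)^2\mid V\}. \tag{A.2}
$$

*The acceptance probability.* There is $c_*>0$ such that $e_U\le c_*$ implies

$$
7\pi_0/8\le g_U\le1+\pi_0/8\quad\text{on }U.
$$

Indeed, suppose this fails at a point. By the Lipschitz bound, $g_U$ lies at least $\pi_0/16$ outside $[\pi_0,1]$ on a set of conditional probability at least $c$, which bounds $e_U$ from below.

Consider a block with $e_U\le c_*$. Call a batch *good* if $\|\hat g-g_U\|_\infty\le\pi_0/4$. By Lemma 1, all $\ell$ batches in a test are good except with probability $Ce^{-c\ell}$. A good fit satisfies

$$
\hat g\ge\pi_0/2,\qquad |1-\hat g|\le1-\pi_0/2 .
$$

The same inequalities hold for $\tilde g=E(\hat g\mid\text{good})$. Since local fits are bounded, Lemma 1 also gives $\|\tilde g-g_U\|_\infty\le C(e_U+e^{-c\ell})$.

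The side of a cell is $\ell^{-5}$ times that of a block. When all batches are good, we therefore have $|R|\le C\ell^{-5}\le\eta$, and no truncation occurs in Step 2. The batches remain independent under this conditioning, so

$$
E(R\mid\text{all good})=\{\tilde g(z_V)-\tilde g(z)\}\frac{1-\{1-\tilde g(z)\}^\ell}{\tilde g(z)}=\frac{\tilde g(z_V)}{\tilde g(z)}-1+O(e^{-c\ell}).
$$

Since $1-2\eta+2\eta\{1/2+(1-\eta)R/(2\eta)\}=(1-\eta)(1+R)$, we obtain

$$
a(z)=(1-\eta)\frac{\tilde g(z_V)}{\tilde g(z)}+O(e^{-c\ell}).
$$

Take $t_V=(1-\eta)\tilde g(z_V)$. Then $|\pi a-t_V|\le C|\pi-\tilde g|+Ce^{-c\ell}$, so this block contributes at most $CP(U)(e_U^2+e^{-c\ell})$ to (A.2).

For a block with $e_U>c_*$, take $t_V=0$. Its contribution is at most $CP(U)\le CP(U)e_U^2/c_*^2$. Thus $\chi^2(Q,P)\le C\{e_{K_n}^2(B)+e^{-c\ell}\}$. Pinsker's inequality gives

$$
\|Q^m-P^m\|_{\rm TV}\le\{m\chi^2(Q,P)/2\}^{1/2}\le C\sqrt m\,e_{K_n}(B)+(2n)^{-1}.
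$$

*The supply of subjects.* The actual and ideal versions agree unless a supply runs out.

For each block, $nP(U)\ge\underline f\ell^8$. By Chernoff's inequality, except with probability $2e^{-c\ell}$, the block has at most $4\eta nP(U)$ tests and at least $nP(U)/(4\ell)$ pilot subjects. The tests then need at most $4nP(U)/\ell^2$ pilot subjects, so the supply suffices.

For each cell, $\mu_V=\underline\pi n_2P(V)\ge c\ell^3$. The number of kept respondents is binomial with mean at least $(1-2\eta)\mu_V$. The demand in Step 3 is binomial with mean at most $(1-1/\ell)\mu_V$. Each falls on the wrong side of $\{1-1/(2\ell)\}\mu_V$ with probability at most $\exp(-c\mu_V/\ell^2)\le e^{-c\ell}$.

There are at most $n$ blocks and $n$ cells, so the total failure probability is at most $(2n)^{-1}$. This proves (3.1). ∎

### A.3. Proof of Theorem 1(ii)

We may ignore the cap on $N_1,N_2$, which matters with probability at most $2e^{-c\nu}$. Fix $B$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$.

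In each of the first two groups, the data in different cubes are independent. Their counts are Poisson with means at least $\underline f\nu/K\ge c\ell$. Averaging Lemma 1 over the count shows that it remains true with $N$ replaced by $\nu/K$.

Put $\bar g=E\hat g_{B1}\in\mathcal G_K$ and $b_B=\|\pi-\bar g\|$. Then

$$
e_K^2(B)\le b_B^2\le C\{e_K^2(B)+e^{-c\ell}\}. \tag{A.3}
$$

Let $u_s=\hat g_{Bs}-\bar g$ for $s=1,2$. The pieces $u_s1_U$ are independent and centered. Since $P(U)\le\bar f/K$, Lemma 1 shows that $\|u_s1_U\|$ has sub-Gaussian norm at most $C/\sqrt\nu$. For any fixed $h$, therefore, with probability at least $1-Ce^{-L}$,

$$
|\langle h,u_s\rangle|\le C\|h\|\sqrt{L/\nu},\qquad \|u_s\|^2\le C(K+L)/\nu .
$$

Apply this with $h=\pi-\bar g$, and also to $u_1$ with $h=u_2$, conditionally on $u_2$. Writing $h_s=\pi-\hat g_{Bs}$, we get

$$
|\langle h_1,h_2\rangle-b_B^2|\le Cb_B\sqrt{L/\nu}+C(\sqrt{KL}+L)/\nu .
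$$

Let $S_0$ be the average of $(\delta-\pi)^2$ over the third group. It does not depend on $B$. The difference $S_B-S_0$ is the average of

$$
(\delta-\pi)(h_1+h_2)+h_1h_2 .
$$

Given the fits, this variable is bounded and has mean $\langle h_1,h_2\rangle$. On the preceding event, its second moment is at most $C\{b_B^2+(K+L)/\nu\}$. Bernstein's inequality now gives, with probability at least $1-Ce^{-L}$,

$$
|S_B-S_0-b_B^2|\le b_B^2/2+C(\sqrt{KL}+L)/\nu .
$$

Take a union bound over $\mathcal B$. Since $S_{\hat B}\le S_B$, we have $b_{\hat B}^2\le3b_B^2+C(\sqrt{KL}+L)/\nu$ for every $B$. With (A.3), this proves (3.2). ∎

### A.4. Attainability in Theorems 2 and 3

Taylor's theorem gives $e_K^2(A)\le CK^{-2\alpha/d}$. For known $A$, use every subject outside the pilot sample in the main sample. The bound (3.1) becomes $C\sqrt mK_n^{-\alpha/d}+n^{-1}$. This proves both convergences to zero in Theorem 2.

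For unknown $A$, let $\mathcal B$ contain all $d$-sets, so that $L\le(d+1)\log p$. Take $n_1=\lfloor\varepsilon n\rfloor$ for a fixed $\varepsilon\in(0,1/4]$. Let $K$ be the largest grid size not exceeding $\min\{K_n,(n^2/\log p)^{d/(4\alpha+d)}\}$. By (3.2), with probability at least $1-C/n$,

$$
e_{K_n}^2(\hat B)\le e_K^2(\hat B)\le C(\rho_n^2/\varepsilon+K_n^{-2\alpha/d}). \tag{A.4}
$$

If $d<4\alpha$, then $K_n^{-2\alpha/d}=o(\rho_n^2)$. The set $\hat B$ is independent of the pilot and main samples, so (3.1) applies conditionally on it. In Theorem 3(i) and (ii) the sizes claimed to be attainable are $o(n)$, and both claims follow.

In Theorem 3(iii), choose $\varepsilon$ with $\kappa<(1-\varepsilon)\pi_0$. Every $B\ne A$ has $e_K^2(B)\ge\tau^2$, so (A.4) forces $\hat B=A$. The bound for known $A$ then applies. ∎

### A.5. Reduction to selection rules

A *selection rule* is a randomized map from $(X_i,\delta_i)_{i\le n}$ to a set $I$ of respondents.

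**Lemma 2.** *Let $\theta$ specify $A$, the law of $X$ and $\pi^\circ$, subject to (C1)–(C3), and give $\theta$ a finitely supported prior. Let each $\psi_\theta$ be a function that is constant on the cubes of some grid, and let $s\in\mathbb R$. Suppose that, averaging over the prior,*

$$
\Pr\Big\{\sum_{t=1}^m\psi_\theta(X'_{tA})>s\Big\}\le\epsilon_1,\qquad \Pr\Big\{|I|=m,\ \sum_{i\in I}\psi_\theta(X_{iA})\le s\Big\}\le\epsilon_2
$$

*for every selection rule, where the $X'_t$ are i.i.d. copies of $X$ given $\theta$. Let $\mathcal Q$ contain all laws with these values of $\theta$ in which $Y$ is a function of $X_A$. Then $\Delta_{n,m}(\mathcal Q)\ge1-\epsilon_1-\epsilon_2$.*

**Proof.** Take a grid of size $K'$ on which every $\psi_\theta$ is piecewise constant. Give its cubes independent uniform labels in $(0,1)$, independently of $\theta$. Let $\chi(z)$ be the label of the cube containing $z$, and set $Y=\chi(X_A)$.

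Let $\mathcal E$ be the event that $m$ records $(x_t,y_t)$ have distinct responses, satisfy $y_t=\chi(x_{tA})$ for all $t$, and satisfy $\sum_t\psi_\theta(x_{tA})\le s$. Under $P^m$, its average probability is at least $1-\epsilon_1-\bar fm^2/K'$.

For any procedure, let $I$ be the set of respondents whose responses appear in its output. Except with probability $\bar fn^2/K'$, the $n$ subjects occupy distinct cubes. Given $\theta$ and the data, the labels of cubes containing no respondent remain uniform and independent of the output. Almost surely, none of them is output. The labels are also almost surely distinct. Thus, when the subjects occupy distinct cubes, $\mathcal E$ implies that $|I|=m$ and $\sum_{i\in I}\psi_\theta(X_{iA})\le s$.

Finally, replace the observed responses by independent uniform variables. This changes the joint law of $\theta$ and the data by at most $\bar fn^2/K'$, and turns $I$ into a selection rule. The output therefore lies in $\mathcal E$ with average probability at most $\epsilon_2+2\bar fn^2/K'$. The supremum in (2.1) dominates the average difference between the two probabilities of $\mathcal E$. Let $K'\to\infty$. ∎

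### A.6. Impossibility in Theorem 2

*Part (i).* Fix $\pi^\circ$ and the law of $X$, and choose $\epsilon>0$ with $\kappa>\min\pi^\circ+3\epsilon$. By continuity, $\pi^\circ\le\min\pi^\circ+\epsilon$ on some dyadic cube $U$. Take

$$
\psi=-1_U,\qquad s=-nP(U)(\min\pi^\circ+2\epsilon).
$$

With probability tending to one, $m$ complete observations place more than $|s|$ points in $U$, whereas fewer than $|s|$ respondents lie there. Lemma 2 shows that the deficiency tends to one. Taking $\pi^\circ\equiv\pi_0$ proves the claim.

*Part (ii).* We may assume $m\le n$, since otherwise Lemma 2 applies with $\psi=0$, $s=0$ and $\epsilon_1=\epsilon_2=0$. Put

$$
\pi_*=(1+\pi_0)/2,\qquad D=\lceil\sqrt{\log n}\rceil,\qquad \zeta=\min(1-\underline f,\bar f-1).
$$

Let $K$ be the smallest grid size that is at least $ne^{2\sqrt{\log n}}$, with cubes $U_1,\ldots,U_K$. Cut each cube into left and right halves by its first coordinate.

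Let $\beta$ be a smooth function with values in $[0,1]$, supported in the interior of the left half of the unit cube. Choose it to equal one on a dyadic subcube of volume $v$, called the *plateau*. Let $\beta_j$ be its rescaled copy on $U_j$. With independent random signs $\lambda_j$, set

$$
\pi^\circ=\pi_*+\epsilon\sum_j\lambda_j\beta_j,\qquad \epsilon=c_0K^{-\alpha/d}. \tag{A.5}
$$

The supports are disjoint, so (C1) and (C3) hold, and $\pi^\circ\le1$, for a small constant $c_0$.

Let $x_1,\ldots,x_D$ be equally spaced from $1-\zeta$ to $1+\zeta$. Independently draw each $f_j$ uniformly from these points. Give $X_A$ density $f_j$ on the left half of $U_j$ and $2-f_j$ on the right half. Make the other covariates independent and uniform. Then (C2) holds, and every cube has probability $1/K$.

Define

$$
\gamma(x_i)=\frac D{x_i}\prod_{k\ne i}\frac{x_k}{x_k-x_i}.
$$

Lagrange interpolation gives

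$$
E\{\gamma(f_j)f_jh(f_j)\}=h(0)\quad\text{for every polynomial $h$ of degree less than }D. \tag{A.6}
$$

The product in the definition of $\gamma$ has absolute value at most

$$
\frac{\{(D-1)/\zeta\}^{D-1}}{(i-1)!\,(D-i)!}\le(2e/\zeta)^{D-1}.
$$

Hence $|\gamma|\le\Gamma=C^D$. Let $\psi_\theta$ equal

$$
\psi_j=(\lambda_j-\epsilon/\pi_*)\gamma(f_j)
$$

on the plateau of $U_j$, and zero off the plateaus.

For complete observations, the mean of $\psi_\theta$ given $\theta$ is $vK^{-1}\sum_jf_j\psi_j$. By (A.6) with $h=1$, the sum over $m$ observations has overall mean $-mv\epsilon/\pi_*$. Its variance is at most $C\Gamma^2(m+m^2/K)\le C\Gamma^2m$.

We now show that the sum over any selected set is centered at zero instead. The likelihood of $(X_i,\delta_i)_{i\le n}$ factorizes, so all the $f_j$ and $\lambda_j$ remain independent given these data. Suppose that $U_j$ contains $N\le D$ subjects, including a respondent on its plateau. Let $k\ge1$ of them lie in the left half.

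- If $k=1$, the likelihood of $\lambda_j$ is proportional to $\pi_*+\epsilon\lambda_j$. Its posterior mean is therefore $\epsilon/\pi_*$.
- If $k\ge2$, the likelihood of $f_j$ is proportional to $f_j^k(2-f_j)^{N-k}$. Apply (A.6) with $h(x)=x^{k-1}(2-x)^{N-k}$. It shows that $\gamma(f_j)$ has posterior mean zero.

In both cases, $\psi_j$ has posterior mean exactly zero.

Some cube contains more than $D$ subjects with probability at most $n(n/K)^D\le1/n$. Outside this event, condition on the data and on a selected set $I$ of size $m$. Its sum is $\sum_jm_j\psi_j$, where $m_j\le D$ and $\sum_jm_j\le m$. This has mean zero and variance at most $4\Gamma^2Dm$.

Take $s=-mv\epsilon/(2\pi_*)$. Chebyshev's inequality and Lemma 2 yield

$$
\Delta_{n,m}(\mathcal P_A)\ge1-\frac1n-\frac{C\Gamma^2D}{m\epsilon^2}\ge1-\frac1n-\frac{n^{2\alpha/d}e^{C\sqrt{\log n}}}{m}. \tag{A.7}
$$

Enlarging $C$ proves the claim. ∎

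### A.7. Impossibility in Theorem 3

Let $X$ be uniform on $[0,1]^p$. Draw $A$ uniformly from $J=\lfloor p/d\rfloor$ disjoint $d$-sets $A_1,\ldots,A_J$.

Choose a nonzero smooth function $\beta_0$ with compact support in $(0,1)$ and $|\beta_0|\le1$. Take it antisymmetric about $1/2$ and nonnegative on $(0,1/2)$. Put $\beta(u)=\prod_{t=1}^d\beta_0(u_t)$ and $v=\int|\beta|$. Define $\pi^\circ$ as in (A.5) with this $\beta$, choosing $K$ and $\epsilon$ as follows.

- If $\log p/n$ is the larger term of $\rho_n^2$, take $K=1$ and $\epsilon=c_0\sqrt{\log p/n}$.
- Otherwise, let $K$ be the largest grid size not exceeding $(n^2/\log p)^{d/(4\alpha+d)}$, and take $\epsilon=c_0(\log p/n^2)^{\alpha/(4\alpha+d)}$.

In both cases, $c_0\rho_n/\sqrt2\le\epsilon\le c_0K^{-\alpha/d}$, so (C1)–(C3) hold for small $c_0$. Integrating out any one coordinate removes the perturbation. Hence $E(\pi\mid X_B)=\pi_*$ for every $d$-set $B\ne A$, and these laws belong to $\mathcal P(c\rho_n)$.

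Let $\psi_\lambda=\lambda_j\prod_t\operatorname{sign}(1/2-u_t)$ on cube $j$, where $u$ is the rescaled position. Put $\mu=v\epsilon/\pi_*$ and $s=m\mu/2$. The function $\psi_\lambda$ has mean zero for complete observations, so Hoeffding's inequality gives $\epsilon_1\le e^{-m\mu^2/8}$.

Among respondents, $\psi_\lambda$ has mean $\mu$. Given $\theta$ and $\boldsymbol\delta=(\delta_1,\ldots,\delta_n)$, any *fixed* set of $m$ respondents therefore has sum at most $s$ with probability at most $e^{-m\mu^2/8}$. We show that choosing the set from the covariates does not help.

Let $E_0$ refer to the model in which $\pi\equiv\pi_*$. Let $\Lambda_{k\lambda}$ be the likelihood ratio of $(X_i,\delta_i)_{i\le n}$ under $(A_k,\lambda)$ to this model, and put $\Lambda_k=E_\lambda\Lambda_{k\lambda}$. With $C_1=\int\beta^2/\{\pi_*(1-\pi_*)\}$,

$$
E_0\Lambda_k^2=E_{\lambda,\lambda'}\Big(1+\frac{C_1\epsilon^2}K\sum_j\lambda_j\lambda_j'\Big)^n\le\exp\Big\{\min\Big(C_1n\epsilon^2,\frac{C_1^2n^2\epsilon^4}{2K}\Big)\Big\}\le p^{1/4}, \tag{A.8}
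$$

provided $c_0$ is small. For each set $I$ of $m$ respondents, define

$$
G_k(I)=E_\lambda\Big[\Lambda_{k\lambda}\,1\Big\{\sum_{i\in I}\psi_\lambda(X_{iA_k})\le s\Big\}\Big].
$$

For every selection rule, the second probability in Lemma 2 is at most $E_0\max_IJ^{-1}\sum_kG_k(I)$, with an empty maximum taken as zero.

Under $E_0$ and given $\boldsymbol\delta$, the processes $G_1,\ldots,G_J$ are i.i.d., and $0\le G_k(I)\le\Lambda_k$. The law of $\boldsymbol\delta$ is the same in all these models. The bound for a fixed set therefore gives $E_0\{G_k(I)\mid\boldsymbol\delta\}\le e^{-m\mu^2/8}$.

There are at most $2^n$ sets $I$. Symmetrization and the finite-class maximal inequality give

$$
E_0\max_I\frac1J\sum_kG_k(I)\le e^{-m\mu^2/8}+\frac2JE_0\Big(2n\log2\sum_k\Lambda_k^2\Big)^{1/2}\le e^{-m\mu^2/8}+Cn^{1/2}p^{-3/8},
$$

where the last step uses (A.8). Since $p\ge n^2$, Lemma 2 yields

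$$
\Delta_{n,m}(\mathcal P)\ge\Delta_{n,m}\{\mathcal P(c\rho_n)\}\ge1-2e^{-cm\rho_n^2}-Cn^{-1/4}.
$$

This proves the convergences to one in parts (i) and (iii). Together with (A.7), it proves that in part (ii). ∎

### A.8. Proof of Corollary 1

Total variation cannot increase under a measurable map, so it suffices to treat $m$ complete observations. For variables in $[0,1]$ with joint distribution function $G$, the identity $|x-x'|=\int\{1(x\le u)-1(x'\le u)\}^2du$ gives

$$
\operatorname{dcov}^2=4\iint\{G(u,v)-G(u,1)G(1,v)\}^2\,du\,dv. \tag{A.9}
$$

Thus $\operatorname{dcov}$ is Lipschitz in the supremum norm of $G$. The squared distance variance of a uniform variable is $2/45$.

Let $G_m$ be the empirical distribution function of the normalized ranks. Under independence, $\sqrt m\{G_m(u,v)-G_m(u,1)G_m(1,v)\}$ converges weakly to $\mathbb B$ (Blum, Kiefer and Rosenblatt, 1961; Deheuvels, 1981). With (A.9), this proves (i).

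Let $G$ be the distribution function of $\{F_k(X_k),F(Y)\}$, and let $\xi_k$ be its uniform distance from its empirical version. Kiefer (1961) gives $\Pr(\xi_k>t)\le Ce^{-mt^2}$. Each normalized rank lies within $\xi_k$ of the corresponding uniform variable, so $\|G_m-G\|_\infty\le3\xi_k$. Applying (A.9) to the numerator and denominator of the distance correlation gives

$$
|\hat\omega_k^{1/2}-\omega_k^{1/2}|\le C\sqrt{\log p/m}
$$

except with probability $Cp^{-2}$. Under independence, $\hat\omega_k$ has law $\Pi_m$, so this also gives $t_m\le C\log p/m$. Both claims in (ii) follow by union bounds. ∎
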